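# Tight Bounds on the Index Size for Influence Maximization on Specific Users

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lee and Chung answer influence maximization queries on specific users (IMAX queries) from a preprocessed index. We determine how small any such index can be under the independent cascade model, when queries are answered from the index alone and preprocessing time is unrestricted. Let $n$ be the number of users, $k$ the number of seeds, and $c$ the approximation ratio, with $c$ between a constant and a small multiple of $\sqrt{n/(k\log n)}$. Up to logarithmic factors, the optimal size of a deterministic index is $n^2/(kc)$ bits. For a randomized index it is $n^2/(kc^2\min\{k,c\})$ bits, up to a further additive near-linear term. Just beyond this range the deterministic size collapses: $O(n\log n)$ bits give ratio $3\sqrt{n/k}$. We also prove lower bounds for the weighted cascade model, for per-target structures on sparse graphs, and for lists of local influencers. For set systems with as many sets as elements, our results answer two questions of Antonellis, Das Sarma, and Dughmi on coverage oracles.

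**Index Terms**—Influence maximization, independent cascade model, space lower bounds, coverage oracles

## 1 Introduction

A marketer usually cares about only a part of a social network, and that part changes with the item being promoted. Lee and Chung [1] therefore treat influence maximization as query processing. The network is preprocessed once. A query then names an arbitrary target set $T$ and asks for $k$ seeds that influence as many targets as possible. For every user, their method stores the local influencers of that user and a tree of paths from them.

The method is fast and accurate in their experiments. However, its guarantees are stated for a path-based surrogate of the influence spread, and its space depends on the number of local influencers. One might hope that a better choice of influencers, paths, or sketches would give a small index with a good guarantee for the true spread on every network.

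In this paper, we find the limit of all such improvements. The obvious deterministic index stores every edge. We give networks with $\Theta(n^2/(kc))$ edges on which a constant number of bits per edge is necessary, although the answer may be a factor $c$ from optimal. For example, take $k=1$. Then $O(n\log n)$ bits give ratio $3\sqrt n$, but improving this ratio by a factor of order $\sqrt{\log n}$ requires $\Omega(n^{3/2})$ bits.

**Our contributions.** The lower bounds below assume that $kc^2\log n$ is at most a small constant times $n$. The upper bounds do not restrict preprocessing time.

- We prove that a deterministic index with ratio $c$ needs $\Omega(n^2/(kc))$ bits, and that a randomized one needs $\Omega(n^2/(kc^2\min\{k,c\}\log n))$ bits (Theorems 1 and 4).
- For $c\ge76$, we match both bounds up to logarithmic factors on every independent cascade network, with an additive $O(n\log^2 n)$ in the randomized case (Corollary 1). Queries take polynomial time once $c$ exceeds a constant times $\log n$.
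- We show that a deterministic index needs $\Omega(n^2/(kc^2))$ bits under the weighted cascade model. A deterministic index that reads only the records of the targets, as in [1], needs $\Omega(n^2/(kc^2\log n))$ bits even on graphs with fewer edges than nodes (Theorem 2).
- We show that any fixed lists of local influencers need average length $\Omega(n/(kc))$ in the worst case, even if the candidates are then optimized exactly (Theorem 3).

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 proves the lower bounds. Section 5 constructs the matching indexes, and Section 6 lists what remains open.

## 2 Related Works

Kempe et al. [2] formulate influence maximization and prove submodularity through live edges. Borgs et al. [3] introduce reverse reachable sets, which our indexes store. Guo et al. [4] and Zhang [5] discard the reverse reachable sets that meet a fixed set of seeds, and Zhang thereby obtains nearly linear time for every $k$. These works optimize for one target set and have access to the graph.

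The closest work is that of Antonellis, Das Sarma, and Dughmi [6]. Their coverage oracle compresses a set system and then returns $k$ sets that cover much of a query set. This is the IMAX query problem on bipartite graphs whose probabilities are all 1. For $n$ sets and $n$ elements, they give three results:

- a deterministic oracle of near-linear size with ratio $O(\sqrt{n/k})$;
- a randomized oracle of size $\tilde O(n+n^2/(kc^2))$ with ratio $O(c)$;
- a lower bound of roughly $n^2/(k^3c^2)$, for deterministic oracles only.

They ask whether a better randomized oracle exists, and whether a deterministic oracle can equal theirs. We show that their randomized oracle can be improved by a factor of $\min\{k,c\}$ and no more, up to logarithmic factors and the near-linear term. The answer to the second question is no.

Other space bounds concern different tasks. Pagh and Sivertsen [7] encode single vectors deterministically to estimate inner products. Assadi et al. [8] treat set cover in a stream. Chierichetti et al. [9] sketch one fixed coverage function, whose queries are seed sets.

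We borrow several ideas. Removing high-coverage nodes greedily and sampling the remainder is from [6], and Theorem 5 extends the linear-size oracle of [6] to cascades. Lemma 3 is a rectangle argument in the style of the richness method of Miltersen et al. [10]. Sampling each node at its own rate follows the reachability sketches of Cohen et al. [11]. The logarithmic potential of Section 5.2 is the proportional fairness objective [12].

## 3 Problem Definition

A network is a directed graph $G=(V,E)$ with $|V|=n$ and a probability on each edge. We assume that $n$ is sufficiently large and that $c$ is a positive integer. Logarithms written $\log$ have base 2, and $L=\lceil\log n\rceil$. A tilde hides powers of $\log n$.

*Influence diffusion model.* In the independent cascade (IC) model, each edge is live independently with its probability. A node is influenced if a seed reaches it along live edges [2]. The weighted cascade (WC) model is the case where each edge into $v$ has probability $1/\mathrm{indeg}(v)$.

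A reverse reachable (RR) set of $t$ is the random set of nodes that reach $t$ along live edges. Let $f_t(S)$ be the probability that it meets $S$. Then

$$\sigma_T(S)=\sum_{t\in T}f_t(S),\qquad \mathrm{OPT}=\max_{|S|=k}\sigma_T(S).$$

**Definition 3.1 (IMAX index).** *Fix $n$ and $k$. An index of size $b$ consists of an encoder, which maps $G$ to $b$ bits, and a query procedure, which maps these bits and $T\subseteq V$ to a set $S$ of $k$ nodes.*

*A deterministic index has ratio $c$ if $\sigma_T(S)\ge\mathrm{OPT}/c$ for all $G$ and $T$. A randomized index has ratio $c$ if this holds with probability at least $2/3$ for each $G$ and $T$. Its two procedures may share random bits for free.*

**Definition 3.2 (Local index).** *A local index stores one binary record per node, and its answer depends only on $T$ and the records of the nodes in $T$. Its size is the worst-case total length of the records.*

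With a fixed rule for ties, the method of [1] is a deterministic local index. The record of $t$ consists of its local influencers and its local influence tree.

*Standard tools.* If $Y$ is a sum of independent indicators with mean $\mu$, the Chernoff bounds give $\Pr[Y\le\mu/2]\le e^{-\mu/8}$ and

$$\Pr[Y\ge x]\le(e\mu/x)^x,\quad\text{which is at most }2^{-x}\text{ if }x\ge6\mu. \tag{1}$$

Shearer's inequality [13] states the following. If a random set $P$ of coordinates is independent of a random vector $X$ and contains each coordinate with probability $\beta$, then the entropies satisfy $\mathrm{Ent}(X_P\mid P)\ge\beta\,\mathrm{Ent}(X)$.

Under a cardinality constraint, the greedy algorithm attains at least $1-1/e>1/2$ of the maximum of a nonnegative monotone submodular function [14].

**Lemma 1.** *If $A\subseteq[w]^m$ has density at least $e^{-m/8}$, then all but an $e^{-m/8}$ fraction of $z\in[w]^m$ agree with some member of $A$ in at least $m/2$ coordinates.*

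**Proof.** Let $\phi$ be the Hamming distance from a uniform $z$ to $A$. Changing one coordinate changes $\phi$ by at most 1. By McDiarmid's inequality [15], each of the events $\phi\le\mathbb E\phi-x$ and $\phi\ge\mathbb E\phi+x$ has probability at most $e^{-2x^2/m}$. The first, with $x=\mathbb E\phi$, gives $\mathbb E\phi\le m/4$. Now use the second with $x=m/4$. □

**Lemma 2.** *If $Y$ is Poisson with mean $\mu$, then $\mu/2-x\le Y\le2\mu+x$ except with probability at most $2e^{-x}$.*

**Proof.** We have $\mathbb Ee^{Y}=e^{(e-1)\mu}\le e^{2\mu}$ and $\mathbb Ee^{-Y}=e^{-(1-1/e)\mu}\le e^{-\mu/2}$. Apply Markov's inequality to both. □

## 4 Lower Bounds

Throughout this section we assume

$$2^{22}\,kc^2L\le n. \tag{2}$$

The constant is not optimized.

### 4.1 Hard Networks

Let $w=48c$. Take integers $r\ge2$ and $s\ge32cL$, and put $d=ks$. An *instance* is a tuple $X=(x^1,\dots,x^r)$ of matrices in $[w]^{k\times s}$. Its graph $G_X$ has:

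- a *source* $(i,g)$ for each $i\in[r]$ and $g\in[k]$;
- a *sink* $(g,a,y)$ for each $g\in[k]$, $a\in[s]$, and $y\in[w]$;
- an edge from $(i,g)$ to $(g,a,x^i_{g,a})$ for each $i$, $g$, and $a$.

Thus source $(i,g)$ represents row $g$ of $x^i$. The parameters will satisfy $rk+dw\le n$. Unless stated otherwise, the remaining nodes are isolated and every edge has probability 1.

A matrix $z\in[w]^{k\times s}$ specifies $d$ targets, $T_z=\{(g,a,z_{g,a}):g\in[k],a\in[s]\}$. For $J\subseteq V$, let $M(X,J,z)$ be the number of edges from the sources in $J$ to $T_z$.

A direct comparison of two graphs with the same index is awkward, because an answer can spend half of its seeds on each graph. Instead, we fix a frequent answer together with its edges. We then show that the other rows must be confined to exponentially small sets.

**Lemma 3 (Frequent Answer Lemma).** *Let $\mathcal F$ contain at least half of all instances, and assign a message to each $X\in\mathcal F$. Suppose that a rule maps the message and $z$ to a $k$-set $J\subseteq V$, and that*

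$$M(X,J,z)\ge \frac d{8c}\quad\text{whenever }z\text{ agrees with some }x^i\text{ in at least }d/4\text{ entries}. \tag{3}$$

*Then there are at least $2^{rd/32-2}$ distinct messages.*

**Proof.** For fixed $J$ and $z$ and a uniform $X$, the number $M(X,J,z)$ is a sum of at most $d$ independent indicators of mean $1/(48c)$. By (1), it reaches $d/(8c)$ with probability at most $2^{-d/(8c)}\le n^{-4k}$.

Call $X$ *typical* if, for every $J$, at most an $n^{-2k}$ fraction of all $z$ satisfy $M(X,J,z)\ge d/(8c)$. There are at most $n^k$ sets $J$. By Markov's inequality and a union bound, at most an $n^{-k}\le1/4$ fraction of the instances are not typical. Hence the typical members of $\mathcal F$ have density at least $1/4$. It suffices to show that those with any one message have density at most $e^{-rd/32}$.

Fix a message, and let $\mathcal C$ be the set of typical members of $\mathcal F$ with that message. Some answer $J$ is returned for at least an $n^{-k}$ fraction of all $z$. Partition $\mathcal C$ according to the rows of the sources in $J$, and let $\mathcal C'$ be a nonempty part. For each $z$, the value $M(X,J,z)$ is the same for all $X\in\mathcal C'$.

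Let $Z$ be the set of $z$ for which the answer is $J$ and this value is below $d/(8c)$. By typicality, $Z$ has density at least $n^{-k}-n^{-2k}>n^{-2k}$. By (3), no $z\in Z$ agrees in $d/4$ or more entries with any matrix of any $X\in\mathcal C'$.

For all but at most one $i$, the set $J$ contains at most $k/2$ of the sources $(i,g)$. For such an $i$, the rows of $x^i$ whose sources are outside $J$ have $m\ge d/2$ entries in total. Let $A_i\subseteq[w]^m$ be the projection of $\mathcal C'$ onto these entries.

Suppose that $A_i$ has density at least $e^{-m/8}$. By Lemma 1, all but a fraction $e^{-m/8}\le e^{-d/16}\le n^{-2k}$ of the matrices $z$ agree with a member of $A_i$ in at least $m/2\ge d/4$ entries. One of these matrices lies in $Z$, a contradiction. Thus $A_i$ has density less than $e^{-d/16}$.

This holds for at least $r-1\ge r/2$ indices $i$, and the projections use disjoint entries. So $\mathcal C'$ has density at most $e^{-rd/32}$ among the instances with its rows on $J$. Averaging over these rows gives the same bound for $\mathcal C$. □

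### 4.2 Deterministic Indexes

**Theorem 1.** *Under (2), every deterministic index with ratio $c$ has size $\Omega(n^2/(kc))$, even on bipartite graphs whose probabilities are all 1.*

**Proof.** Take

$$r=\lfloor n/(2k)\rfloor,\qquad s=\lfloor n/(96kc)\rfloor. \tag{4}$$

Then $rk+dw\le n$, and (2) gives $r\ge2$ and $s\ge32cL$. Let the message of $X$ be the index of $G_X$, and let $J$ be the answer to $T_z$.

If $z$ agrees with $x^i$ in at least $d/4$ entries, the $k$ sources of $x^i$ show that $\mathrm{OPT}\ge d/4$. A node that is not a source influences at most one target. Therefore

$$\frac d{4c}\le\sigma_{T_z}(J)\le k+M(X,J,z).$$

Since $k\le d/(8c)$, condition (3) holds. Lemma 3 gives $b\ge rd/32-2=\Omega(n^2/(kc))$. □

The same bound holds for a randomized index that answers all queries correctly at once with probability at least $1/2$. Indeed, its random bits can be fixed so that it is correct on half of the instances.

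The graphs above have large probabilities and many edges. The next theorem addresses each of these features.

**Theorem 2.** *Assume (2).*

*(a) Every deterministic index with ratio $c$ on WC networks has size $\Omega(n^2/(kc^2))$.*

*(b) Every deterministic local index with ratio $c$ on IC networks with fewer than $n$ edges has size $\Omega(n^2/(kc^2\log n))$.*

**Proof.** Let $N=dw$ be the number of sinks.

(a) Take $s=\lfloor n/(144kc)\rfloor$, $D=\lfloor s/(8c)\rfloor$, and $r=8cD$. Then $s\ge32cL$, $D\ge4L$, $s/2\le r\le s$, and $rk\le N\le n/3$.

For a uniform $X$, the in-degree of a sink has mean $r/w=D/6$. By (1), it exceeds $D$ with probability at most $n^{-4}$. Hence the set $\mathcal F$ of instances with all in-degrees at most $D$ contains at least half of all instances.

Number the sinks modulo $N$, and do the same for $N$ of the isolated nodes, which we call padding nodes. If sink $j$ has in-degree $D-h$, add edges to it from padding nodes $j,\dots,j+h-1$. Every sink now has in-degree $D$, so the WC model gives every edge probability $1/D$. A padding node has out-degree at most $D$, so its influence on $T_z$ is at most 1.

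If $z$ agrees with some $x^i$ in at least $d/4$ entries, then $\mathrm{OPT}\ge d/(4D)$. Thus

$$\frac d{4cD}\le\sigma_{T_z}(J)\le k+\frac{M(X,J,z)}D.$$

Since $kD\le d/(8c)$, condition (3) holds. Lemma 3 gives $b=\Omega(rd)=\Omega(ks^2)=\Omega(n^2/(kc^2))$.

(b) Take $s=32cL$, $r=\lfloor n/(4d)\rfloor$, and $h=\lfloor n/(4N)\rfloor$. By (2), $N=1536kc^2L\le n/2048$. Also $r\ge2$ and $rd\ge n/8$. Give every sink $h$ private out-neighbors, one in each of $h$ layers. The graph has $rd+hN\le n/2$ edges and needs fewer than $n$ nodes.

For each $X$, the records of some layer have total length at most $b/h$. Let the message be the number of that layer and its $N$ records. Writing the records with separators shows that there are at most $h\cdot3^{b/h+N+1}$ messages.

Given $z$, query the out-neighbors of $T_z$ in that layer. The answer depends only on the message and $z$. A node that is not a source influences at most one of these targets, so (3) follows as in Theorem 1. Lemma 3 gives

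$$\log h+2(b/h+N+1)\ge n/256-2.$$

Hence $b=\Omega(hn)=\Omega(n^2/(kc^2L))$. □

Lee and Chung also use local influencers as a filter in front of an algorithm that sees the whole graph. Theorem 1 does not cover this use, but the same networks limit it.

**Theorem 3.** *Under (2), there is a network with the following property. Let each node $t$ have a fixed list $\lambda(t)\subseteq V$. Suppose that, for every $T$, the set $T\cup\bigcup_{t\in T}\lambda(t)$ contains a set of at most $k$ seeds with influence at least $\mathrm{OPT}/c$. Then the lists have average length $\Omega(n/(kc))$.*

**Proof.** Use (4). By (1) and a union bound, there is an $X$ in which any two sources share fewer than $s/(8c)$ out-neighbors.

Suppose that the lists have total length at most $rd/2$. For some $i$, the sources of $x^i$ then occur at most $d/2$ times in the lists. Let $T$ consist of their out-neighbors whose lists contain none of them. Then $\mathrm{OPT}=|T|\ge d/2$. Each candidate influences at most $s/(8c)$ targets, so $k$ candidates influence at most $d/(8c)<\mathrm{OPT}/c$.

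Hence the total length exceeds $rd/2=\Omega(n^2/(kc))$. □

### 4.3 Randomized Indexes

For randomized indexes, we plant $k$ seeds and reveal only a few neighbors of each. A small index knows too little about the revealed edges to identify their sources.

**Theorem 4.** *Under (2), every randomized index with ratio $c$ has size*

$$\Omega\!\left(\frac{n^2}{kc^2\min\{k,c\}\log n}\right),$$

*even on bipartite graphs whose probabilities are all 1.*

**Proof.** Use (4), put $q=32cL\le s$, and draw $X$ uniformly. For each $g\in[k]$, independently draw a uniform $i_g\in[r]$ and a uniform $q$-subset $B_g\subseteq[s]$. Define the planted sources, the revealed entries, and the query by

$$I=\{(i_g,g)\},\qquad P=\{(i_g,g,a):a\in B_g\},\qquad T=\{(g,a,x^{i_g}_{g,a}):a\in B_g\},$$

where $g$ ranges over $[k]$. Then $\mathrm{OPT}=kq$.

Fix the random bits of the index so that it succeeds with probability at least $2/3$ on this distribution. Let $W$ be the stored string and $J$ the answer.

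*A good answer contains planted sources.* The number of targets adjacent to a source outside $I$ is binomial with mean $q/(48c)$. By (1), except with probability $n^{-3}$, every node outside $I$ influences at most $q/(8c)=4L$ targets. In that case

$$\sigma_T(J)\le q|J\cap I|+\frac{kq}{8c}.$$

Put $\ell=\lceil k/(2c)\rceil$. It follows that $|J\cap I|\ge\ell$ with probability at least $1/2$.

*Finding them requires information.* Consider a second experiment, in which the $kq$ values $X_P$ that define $T$ are replaced by fresh uniform values. There $J$ is independent of $I$. Given $J$, the number $|J\cap I|$ is a sum of independent indicators with total mean at most $k/r$. By (1) and (2), it reaches $\ell$ with probability at most $(2ec/r)^\ell\le16^{-\ell}$.

Let $\kappa$ be the relative entropy of the law of ($W$, $P$, the $kq$ values) in the first experiment with respect to its law in the second. Data processing for the event $|J\cap I|\ge\ell$ gives

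$$\kappa\ge\tfrac12\log 16^{\ell}-1\ge\ell.$$

*The index supplies little information.* By definition, $\kappa=kq\log w-\mathrm{Ent}(X_P\mid W,P)$. The set $P$ is independent of $(X,W)$ and contains each of the $rd$ entries with probability $\beta=q/(rs)$. Shearer's inequality, applied for each value of $W$, gives

$$\mathrm{Ent}(X_P\mid W,P)\ge\beta\,\mathrm{Ent}(X\mid W)\ge\beta(rd\log w-b)=kq\log w-\beta b.$$

Thus $\ell\le\kappa\le\beta b$, so $b\ge\ell rs/q$. Since $\ell\ge k/(2\min\{k,c\})$, the theorem follows from (4). □

## 5 Algorithms

We now show that Theorems 1 and 4 are tight, up to logarithmic factors, for arbitrary IC networks. A query with $|T|\le k$ is solved by seeding $T$, so assume $|T|>k$.

Each query procedure forms several candidate sets. It computes for each a *certificate*, meaning a lower bound on its influence, and returns the candidate with the largest certificate. One candidate is always a set of $k$ targets, with certificate $k$. A candidate with fewer than $k$ nodes is padded. Let $S^*$ be an optimal seed set.

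### 5.1 A Near-Linear Index

**Theorem 5.** *For every $k\le n$, there is a deterministic index of size $O(n\log n)$ with ratio $3\sqrt{n/k}$.*

**Proof.** Build a family of $k$-sets $H_1,H_2,\dots$ as follows. Starting from the empty family, add a set as long as one raises $\sum_{t\in V}\max_jf_t(H_j)$ by more than $\sqrt{nk}$. An empty maximum is 0. The sum is at most $n$, so at most $\sqrt{n/k}$ sets are added.

Store the sets. For each $t$, also store its best $j$ and the value $f_t(H_j)$, rounded down to a multiple of $1/n$.

The certificate of $H_j$ is the sum of the stored values of the targets whose best set is $H_j$. Let $A\ge k$ be the largest certificate. The stopping rule gives

$$\mathrm{OPT}\le\sum_{t\in T}\max_jf_t(H_j)+\sqrt{nk}\le\sqrt{n/k}\,A+1+\sqrt{nk}\le3\sqrt{n/k}\,A.\qquad\square$$

The next two indexes select a set $H$ of at most $kc$ nodes and split it into groups $H_1,\dots,H_c$ of size at most $k$. Write

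$$\delta_t(S)=f_t(S\cup H)-f_t(H),\qquad \Delta_T(S)=\sum_{t\in T}\delta_t(S).$$

Thus $\delta_t(S)$ is the probability that an RR set of $t$ meets $S$ and avoids $H$. It is monotone and subadditive in $S$, and

$$\Delta_T(S)\le\sigma_T(S)\le\sigma_T(H)+\Delta_T(S). \tag{5}$$

### 5.2 The Deterministic Index

In a set system, one can store all edges into the elements that $H$ leaves uncovered. In an IC network, a target can have many weak influencers whose effects overlap. We handle this by replacing the common influence threshold of [1] with a separate threshold for each target, determined by $H$.

**Theorem 6.** *If $kc^2\le n$, there is a deterministic index of size $O(n^2\log^3n/(kc))$. It has ratio $76c$ with exhaustive search at query time, and ratio $O(c+\log n)$ with polynomial query time.*

**Proof.** *Choosing thresholds.* Starting from $H=\emptyset$, add a node as long as one raises $\sum_{t\in V}\ln(1/n+f_t(H))$ by more than $n\ln(n+1)/(kc)$. The total increase is at most $n\ln(n+1)$, so $|H|\le kc$. Put $a_t=1/n+f_t(H)$. Summing the stopping rule over all nodes $u$ gives

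$$\sum_{u,t\in V}\ln\Bigl(1+\frac{\delta_t(u)}{a_t}\Bigr)\le\frac{n^2\ln(n+1)}{kc}. \tag{6}$$

Let $\theta_t(u)$ be the largest power of two not exceeding $\max\{a_t,\delta_t(u)\}$. It is one of the $L+1$ values $2^{-L},\dots,1$. For a fixed $t$, it has a common default value on all $u$ with $\delta_t(u)\le a_t$. By (6), there are $O(n^2L/(kc))$ other pairs $(t,u)$.

*Preprocessed structure.* Store the default values and the values of the other pairs. Store the groups, and every $f_t(H_j)$ rounded down to a multiple of $1/n$. This table has $nc\le n^2/(kc)$ entries.

Put $\Lambda=32L$. Independently for each $t$, let independent RR sets of $t$ arrive according to a Poisson process of rate 1. Discard those that meet $H$. In a set arriving at time $\tau$, retain each node $u$ with $\tau\le\Lambda/\theta_t(u)$. Store the nonempty results, each with a note of which of the $L+1$ deadlines $\Lambda/\theta$ it met.

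The expected number of times that $u$ is stored for $t$ is

$$\frac{\Lambda\delta_t(u)}{\theta_t(u)}\le\frac{4\Lambda\delta_t(u)}{a_t+\delta_t(u)}\le4\Lambda\ln\Bigl(1+\frac{\delta_t(u)}{a_t}\Bigr).$$

Each entry takes $O(L)$ bits. By (6), the expected size is $O(n^2L^3/(kc))$.

*Estimators.* For a nonempty $S$, let $\theta_t(S)=\max_{u\in S}\theta_t(u)$. Note that $\theta_t(S)\le a_t+\delta_t(S)$.

Count the RR sets of $t$ that avoid $H$, meet $S$, and arrive by time $\Lambda/\theta_t(S)$. Such a set retains all its members in $S$, so the count can be read from the index. The count is Poisson with mean $\Lambda\delta_t(S)/\theta_t(S)$. Let $e_t(S)$ be the count multiplied by $\theta_t(S)/\Lambda$. By Lemma 2 with $x=4L$, except with probability $2e^{-4L}$,

$$\delta_t(S)/2-\theta_t(S)/8\le e_t(S)\le2\delta_t(S)+\theta_t(S)/8. \tag{7}$$

We use one of two estimators $F_t$, each with a parameter $K$.

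- For exhaustive search, $F_t(S)=\min\{1,e_t(S)\}$ and $K=1$.
- For polynomial time, split $S$ into nonempty classes $B$ according to the value of $\theta_t(u)$. Put $F_t(S)=\min\{1,\sum_Be_t(B)\}$ and $K=L+1$.

In the second estimator, the term for a value $\theta$ is $\theta/\Lambda$ times the number of stored sets containing some $u\in S$ with $\theta_t(u)=\theta$. This is a coverage function of $S$. Hence the second estimator is monotone and submodular.

We have $\delta_t(S)\le\sum_B\delta_t(B)\le(L+1)\delta_t(S)$. The values $\theta_t(B)$ are distinct powers of two, so $\sum_B\theta_t(B)\le2(a_t+\delta_t(S))$. Apply (7) to $S$ and to its classes. Except with probability $2(L+2)e^{-4L}\le n^{-3}$, both estimators satisfy

$$\delta_t(S)/4-a_t\le F_t(S)\le3K\delta_t(S)+a_t. \tag{8}$$

*Fixing the samples.* For a fixed $k$-set $S$, the failures of (8) are independent over $t$. The probability of $k$ or more failures is at most $n^k\cdot n^{-3k}$. Therefore, with probability at least $1-n^{-k}>1/2$, every $k$-set has fewer than $k$ failures. By Markov's inequality, some outcome has this property and at most twice the expected size. The encoder stores such an outcome.

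*Query processing.* Put $F_T=\sum_{t\in T}F_t$. The certificate of $H_j$ is the sum of its stored values over $T$. Let $v$ be the largest of these, so that $\sigma_T(H)\le c(v+1)$. Put $\eta=c(v+1)+k+1$. Then $\eta\ge\sum_{t\in T}a_t+k$.

A failing target violates (8) by at most 1. Hence, for **every** $T$ and every $k$-set $S$,

$$\Delta_T(S)/4-\eta\le F_T(S)\le3K\Delta_T(S)+\eta. \tag{9}$$

By exhaustive search or by the greedy algorithm, find a $k$-set $\hat S$ with $F_T(\hat S)\ge F_T(S^*)/2$. By (5) and (9), the number $(F_T(\hat S)-\eta)/(3K)$ is a valid certificate for $\hat S$.

Let $A$ be the largest of all certificates. Then $\eta\le4cA$ and $F_T(\hat S)\le3KA+\eta$. Using (5) and (9) again,

$$\mathrm{OPT}\le\eta+4\bigl(F_T(S^*)+\eta\bigr)\le5\eta+8F_T(\hat S)\le(52c+24K)A.\qquad\square$$

### 5.3 The Randomized Index

The oracle of [6] samples targets. We also sample seeds, because a $1/c$ fraction of many equally useful seeds is enough. The loss from sampling seeds does not compound with the loss from sampling targets, and this saves the factor $\min\{k,c\}$.

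**Theorem 7.** *If $c\ge L$ and $kc^2\le n$, there is a randomized index of size*

$$O\!\left(n\log^2n+\frac{n^2\log^5n}{kc^2\min\{k,c\}}\right)$$

*that answers each query in polynomial time, and has ratio $64c$ with probability at least $1-1/n$.*

**Proof.** *Preprocessed structure.* Starting from $H=\emptyset$, add a node as long as one raises $\sigma_V(H)$ by more than $n/(kc)$. Then $|H|\le kc$ and $\sum_{u,t}\delta_t(u)\le n^2/(kc)$.

Store the groups. For each $t$, draw a Poisson number of RR sets with mean $64L$. For each of these sets that meets $H$, store the number of the first group that it meets.

Next, for each power of two $j\le k$, put

$$\pi_j=\min\Bigl\{1,\frac{32L}{\min\{j,c\}}\Bigr\},\qquad \rho_j=\frac{96L^2j}{kc},\qquad k_j=\Bigl\lceil\frac{\pi_jj}2\Bigr\rceil.$$

There are at most $L$ such levels. Let $V_j$ contain each node independently with probability $\pi_j$. For each $t$, draw a Poisson number of fresh RR sets with mean $\rho_j$. Discard those that meet $H$, intersect the others with $V_j$, and store the nonempty results.

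Since $j/\min\{j,c\}\le k/\min\{k,c\}$, the expected number of entries at level $j$ is at most

$$\pi_j\rho_j\frac{n^2}{kc}=O\!\left(\frac{n^2L^3}{kc^2\min\{k,c\}}\right).$$

With $O(L)$ bits per entry, this gives the stated size in expectation.

*Query processing.* Let $\gamma_i$ be the sum, over $t\in T$, of the probability that $H_i$ is the first group met by an RR set of $t$. Then $\gamma_i\le\sigma_T(H_i)$ and $\sum_i\gamma_i=\sigma_T(H)$. The number $Z_i$ of times that $i$ is stored for the targets is Poisson with mean $64L\gamma_i$. Give $H_i$ the certificate $(Z_i-4L)/(128L)$.

For $S\subseteq V_j$, let $Y_j(S)$ count the level-$j$ sets of the targets that meet $S$. Given $V_j$, it is Poisson with mean $\rho_j\Delta_T(S)$. Run the greedy algorithm for $Y_j$ with budget $k_j$ on the stored nodes, and call the result $S_j$. Put $x_j=4k_jL$, and give $S_j$ the certificate $(Y_j(S_j)-x_j)/(2\rho_j)$.

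Apply Lemma 2 with $x=4L$ to each $Z_i$. Apply it with $x=x_j$ to each of the at most $n^{k_j}$ nonempty sets $S\subseteq V_j$ with $|S|\le k_j$. All these bounds hold except with probability $(2c+2L)n^{-4}$, and then every certificate is valid. It remains to find a large certificate. There are three cases.

*Case 1: $\mathrm{OPT}\le kc$.* The $k$ targets suffice.

*Case 2: $\mathrm{OPT}>kc$ and $\sigma_T(H)\ge\mathrm{OPT}/2$.* Some $i$ has $\gamma_i\ge\mathrm{OPT}/(2c)\ge1/2$. Then $Z_i-4L\ge32L\gamma_i-8L\ge16L\gamma_i$. The certificate of $H_i$ is at least $\mathrm{OPT}/(16c)$.

*Case 3: neither case holds.* By (5), $\Delta_T(S^*)\ge\mathrm{OPT}/2$. Credit each RR set that meets $S^*$ and avoids $H$ to its first member in $S^*$, in a fixed order. This splits $\Delta_T(S^*)$ into shares $\omega_1\ge\dots\ge\omega_k$, one for each seed. For any $S\subseteq S^*$, the value $\Delta_T(S)$ is at least the sum of the shares of its members.

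The shares total at most $\sum_jj\omega_j$, where $j$ ranges over the levels. So some level has $\omega_j\ge\mathrm{OPT}/(2jL)$. This level does not depend on the samples.

Either $\pi_j=1$ or $\pi_jj\ge32L$. Hence, except with probability $e^{-4L}$, the set $V_j$ contains $k_j$ of the $j$ seeds with the largest shares. Call this set $S^\circ$. Since $\mathrm{OPT}>kc$,

$$\mu:=\rho_j\Delta_T(S^\circ)\ge\rho_jk_j\frac{\mathrm{OPT}}{2jL}\ge12x_j.$$

The greedy guarantee gives $Y_j(S_j)\ge Y_j(S^\circ)/2\ge\mu/4-x_j/2$. Therefore $Y_j(S_j)-x_j\ge\mu/8$. As $\pi_j\ge L/c$, the certificate of $S_j$ is at least

$$\frac{\Delta_T(S^\circ)}{16}\ge\frac{\pi_j\,\mathrm{OPT}}{64L}\ge\frac{\mathrm{OPT}}{64c}.$$

Finally, redraw the index until its size is at most twice its expectation. This at most doubles the failure probability, which remains below $1/n$. □

### 5.4 The Optimal Tradeoff

**Corollary 1.** *Let $c\ge76$ satisfy (2). Let $b_{\rm det}$ and $b_{\rm rand}$ be the least sizes of a deterministic and a randomized index with ratio $c$ on all IC networks. Then*

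$$b_{\rm det}=\tilde\Theta\Bigl(\frac{n^2}{kc}\Bigr),\qquad n+b_{\rm rand}=\tilde\Theta\Bigl(n+\frac{n^2}{kc^2\min\{k,c\}}\Bigr).$$

**Proof.** The lower bounds are Theorems 1 and 4. For the deterministic upper bound, use Theorem 6 with parameter $\lfloor c/76\rfloor$. If $c\ge64L$, use Theorem 7 with parameter $\lfloor c/64\rfloor$ for the randomized one. If $c<64L$, then $c\min\{k,c\}=O(L^2)$, and the deterministic index suffices. □

These bounds also hold for the coverage oracles of [6] with $n$ sets and $n$ elements. The hard graphs of Theorems 1 and 4 are set systems, and the comparison solutions in both proofs consist of sets. Conversely, a set system is an IC network on $2n$ nodes, and a seed that is an element can be replaced by a stored set containing it.

The randomized oracles of [6] are measured by their expected ratio. Markov's inequality transfers Theorem 4 to that measure. Theorem 7 transfers as well: its answer always covers a target, so a failure adds at most 1 to the expected ratio. For $k=c=n^{1/5}$, for example, the oracle of [6] uses $\tilde O(n^{7/5})$ bits. The optimal sizes are $\tilde\Theta(n^{6/5})$ with randomization and $\tilde\Theta(n^{8/5})$ without it.

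## 6 Conclusions

We determined the worst-case size of an IMAX index for every ratio from 76 to a small multiple of $\sqrt{n/(k\log n)}$. The bounds are tight up to logarithmic factors, and up to an additive near-linear term in the randomized case. They apply to every replacement for the local influence trees of Lee and Chung that answers queries without the graph. In particular, no deterministic index of near-linear size improves on the ratio of Theorem 5 by more than polylogarithmic factors. These are worst-case statements, and they do not contradict the accuracy observed in [1] on real networks.

Three questions remain open. We do not know whether the bounds of Theorem 2 are tight in $c$. The constant-ratio version of Theorem 6 uses exhaustive search, and we do not know whether polynomial query time is possible at the same size. Finally, we have located the collapse to near-linear size only within a factor of order $\sqrt{\log n}$ in the ratio.
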